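# Redrawing RATT: Random Labels Are Worth a Test Set for Every Learning Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

RATT (Garg et al., 2021) adds $m$ randomly labeled points to $n$ clean ones and bounds the population error by how poorly the random labels are fit. The bound is proved for particular algorithms and is vacuous for models that interpolate. We ask how precisely the error of a model trained in this way can be determined by *any* method when nothing is assumed about the algorithm. We show that, with $k$ classes, the random labels are worth a test set of size $\min\{n,m/k\}$, up to a logarithm. For every distribution and every algorithm that shuffles its input, our estimator has mean squared error $O(1/n+k\log m/m)$. It withholds no labels from the model, and uses $O(m)$ further unlabeled inputs and polynomially many training runs. For $m\ge kn^{3/5}$ we prove a lower bound of order $1/n+k/m$, even when the algorithm and the input distribution are known. The upper bound rests on a stability property that random labels give to every algorithm: the square root of the second-moment matrix of its predictions barely depends on any one training point.

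## 1 Introduction

A model that has been trained on every available label is hard to evaluate. Its training error may reflect only memorization. Cross-validation evaluates other models, and carrying its verdict over to the model in hand requires some form of stability. Even for empirical risk minimization (ERM), there are problems on which no estimator of the population error is consistent (Gastpar et al., 2024).

Garg et al. (2021) proposed a change to training itself. Their method, Randomly Assign, Train and Track (RATT), mixes randomly labeled inputs into the training set. If the model fits the clean data but not the random data, then its population error is small. They prove this for 0-1 ERM and for stable linear least squares. For other algorithms they assume the key inequality. Once a model fits the random labels, the bound says nothing.

In this paper, we keep the RATT training procedure and ask what its random labels are worth. *How accurately can one determine the population error of the resulting model, for an arbitrary algorithm?*

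RATT draws its information from the random labels that are wrong. We use those that happen to be right. About $m/k$ of the added points are correctly labeled, and the algorithm cannot tell them from clean data. Their number fluctuates by about $\sqrt{m/k}$. This suggests that only that many clean points could be withheld without the algorithm noticing, and hence a precision of $(k/m)^{1/4}$. We show that the attainable precision is essentially the square of this.

- **An estimator.** For every algorithm and distribution, at fixed sample sizes, we estimate the error of the realized model with mean squared error $O(1/n+k\log m/m)$ (Theorem 1). The guarantee is two-sided and covers interpolating networks.
- **A matching lower bound.** For $m\ge kn^{3/5}$, no estimator does better than order $1/n+k/m$, even with unlimited computation and unlabeled data (Theorem 3). This range includes the usual choice of $m$ as a fixed fraction of $n$.
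- **Necessity of the other ingredients.** A black-box estimator needs both retraining and additional unlabeled inputs (Proposition 1).

Our result concerns what can be known about the model. The estimator needs many training runs, its constants are large, and we report no experiments. Random labels can also reduce accuracy, which we measure but do not prevent.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, and $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. For a positive semidefinite matrix $K$, the matrices $K^{1/2}$ and $K^+$ are its square root and pseudoinverse. All maps are assumed measurable.

Let $\mathcal D$ be a distribution on $\mathcal X\times[k]$, where $k\ge2$, with input marginal $\mathcal D_{\mathcal X}$. A classifier $f:\mathcal X\to[k]$ has population error $\mathcal E_{\mathcal D}(f)=\mathbb P_{\mathcal D}(f(x)\ne y)$. The clean dataset is $S=\{(x_i,y_i)\}_{i=1}^n\sim\mathcal D^n$. The randomly labeled dataset $\widetilde S$ consists of $m$ independent inputs $u_j\sim\mathcal D_{\mathcal X}$ with independent uniform labels. The model to be evaluated is
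$$\widehat f=\mathcal A(S\cup\widetilde S).$$

The algorithm $\mathcal A$ may be randomized. We require only that it be *symmetric*, meaning that the law of its output does not depend on the order of the $n+m$ points. Shuffling the input makes any algorithm symmetric. In particular, $\mathcal A$ is not told which labels are random, although the estimator is.

For each $u_j$ we draw an independent unlabeled *twin* $u_j'$. A **redraw** of $\widetilde S$ selects one of $u_j,u_j'$ by a fair coin and gives it a fresh uniform label, independently for each $j$. Conditionally on the unordered pairs $\{u_j,u_j'\}$, the original $\widetilde S$ is itself a redraw.

## 3 Error Estimate for RATT with Any Algorithm

Fix integers $2\le r\le n$ and $Q\ge1$. Besides the twins, we draw $r+1$ unlabeled inputs. One of them receives a random label, once, and is called the *filler*. The others, $x_1',\dots,x_r'$, are never used in training.

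The list $(x_1,\dots,x_r,x_1',\dots,x_r')$ is the *panel*. Let $v(f)\in\{0,1\}^{[2r]\times[k]}$ be the one-hot encoding of the predictions of $f$ on the panel, so that $\|v(f)\|^2=2r$. For $i\le r$, let $e_i$ be the basis vector at $(i,y_i)$. Then $\langle v(f),e_i\rangle$ indicates whether $f(x_i)=y_i$.

The estimator is computed in three steps.

1. Let $S_0=S$. For $1\le i\le r$, let $S_i$ be $S$ with its $i$th point replaced by the filler.
2. For each $0\le i\le r$, train models $f_{i1},\dots,f_{iQ}$, each on $S_i$ together with an independent redraw and with a fresh seed. Take $f_{01}=\widehat f$. Form
$$\widehat R_i=\Big(\frac1Q\sum_{q=1}^Q v(f_{iq})v(f_{iq})^\top\Big)^{1/2}.$$
3. Output
$$\widehat{\mathcal E}=1-\frac1r\sum_{i=1}^r v(\widehat f)^\top\widehat R_0^{+}\widehat R_i\,e_i. \tag{1}$$

**Theorem 1.** *For every distribution $\mathcal D$ and every symmetric algorithm $\mathcal A$,*
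$$\big\|\widehat{\mathcal E}-\mathcal E_{\mathcal D}(\widehat f)\big\|_{L^2}\le\frac{10}{\sqrt r}+6\sqrt{\frac{k\log(2rk)}{m+1}}+4\sqrt{\frac{rk}{Q}}. \tag{2}$$
*In particular, if $n\ge2$ and $m\ge2k$, the choices $r=\min\{n,\lceil m/k\rceil\}$ and $Q=kr^2$ give*
$$\big\|\widehat{\mathcal E}-\mathcal E_{\mathcal D}(\widehat f)\big\|_{L^2}\le\frac{14}{\sqrt n}+15\sqrt{\frac{k\log(3m)}{m}}. \tag{3}$$

By Chebyshev's inequality, dividing either bound by $\sqrt\delta$ gives the half-width of a $1-\delta$ confidence interval.

Without the factor $\widehat R_0^+\widehat R_i$, expression (1) would be the training error on the first $r$ points. That factor uses the behavior of $\widehat f$ on the whole panel to infer how it would have treated $x_i$ had it not seen it.

For example, suppose that a binary learner memorizes its training set and then tosses a coin to decide whether to be right or wrong everywhere else. Its training errors are zero and its leave-one-out error is about $1/2$, while its true error is $0$ or $1$. The runs that omit $x_i$ reveal which pattern of predictions on the unlabeled inputs goes with being right. The estimator then checks which pattern $\widehat f$ displays.

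The proof has three parts. Lemma 1 reduces the problem to averages over redraws, Lemma 2 shows that these averages are stable, and Lemma 3 turns that stability into accuracy.

For the analysis, attach to each $x_i'$ its unobserved true label. The panel becomes an i.i.d. sample $\zeta_1,\dots,\zeta_{2r}$ from $\mathcal D$, and $e_a$ is now defined for all $a\in[2r]$. For $I\subset[2r]$ of size $r$ or $r-1$, let $S_I$ consist of $\{\zeta_a\}_{a\in I}$, the last $n-r$ points of $S$, and the filler if $|I|=r-1$. Define
$$K_I=\mathbb E_{\text{redraw, seed}}\big[v(f)v(f)^\top\big],\quad f=\mathcal A(S_I\cup\text{redraw}),\qquad R_I=K_I^{1/2},$$
and
$$\xi=\frac1r\sum_{i=1}^r\big(R_{[r]\setminus\{i\}}\,e_i-R_{[r]}\,e_{r+i}\big).$$

**Lemma 1.** $\ \|\widehat{\mathcal E}-\mathcal E_{\mathcal D}(\widehat f)\|_{L^2}\le\|\xi\|_{L^2}+\frac1{2\sqrt r}+4\sqrt{rk/Q}$.

*Proof sketch.* The model $\widehat f$ is exchangeable with the other models trained on $S_0$, and $\widehat R_0^+$ whitens their prediction vectors. Pairing a whitened vector with an error vector therefore costs only the norm of the latter, with no factor of the dimension.

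Call $I$ and $I'$ *neighbors* if they are distinct and $|I\cup I'|=r$. In that case $S_I$ and $S_{I'}$ differ by the replacement of one point.

**Lemma 2.** *For every symmetric algorithm and all neighbors $I,I'$,*
$$\frac1{\sqrt r}\|R_I-R_{I'}\|_{L^2}\le\beta:=\frac4{\sqrt r}+\sqrt{\frac{8k\log(2rk)}{m+1}}.$$

*Proof sketch.* Regard the two exchanged inputs as one more pair of twins. The algorithm cannot distinguish this pair from the other $m$. After normalization, $K_I$ is a density matrix of dimension $2rk$, so its von Neumann entropy is at most $\log(2rk)$. The $m+1$ independent selections share this entropy budget. Each of them therefore moves the matrix only slightly in relative entropy, which in turn controls the distance between square roots.

**Lemma 3.** $\ \|\xi\|_{L^2}\le1/\sqrt r+2\beta$.

Lemma 3 is a leave-one-out variance calculation for the vectors $R_Ie_a$. Together, the three lemmas give (2). Complete proofs are in Appendix A.

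**Comparison with the RATT bound.** The multiclass ERM bound of Garg et al. needs one training run and has exponential tails, and it is preferable in both respects. It is one-sided, it is informative only when the random labels are poorly fit, and its remainder has order $k/\sqrt m$. Theorem 1 estimates the error itself, whatever the algorithm and the fit. For $m\le n$, its remainder has order $\sqrt{k\log m/m}$.

**Extension to sampled pseudo-labels.** The added labels need not be uniform. They may be sampled from a fixed model $q(y\mid x)$, such as a pretrained teacher.

**Theorem 2.** *Suppose that the labels of $\widetilde S$, the filler and all redraws are sampled from a conditional distribution $q$ that is independent of the data and satisfies $\mathcal D(y\mid x)\le\kappa\,q(y\mid x)$ for all $x,y$. Then (2) holds with its middle term replaced by $6\sqrt{\kappa\log(2rk)/(m+1)}$.*

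## 4 Lower Bounds for RATT with Any Estimator

We first recall why random labels are needed at all, using a parity example of the kind studied by Gastpar et al. (2024). Let $m=0$, let $x$ be uniform on $\mathbb F_2^{n+1}$, and let the target be a uniformly random parity. With probability at least $1/2$, the training inputs are linearly independent, so exactly two parities fit them. ERM over parities then has error $0$ or $1/2$ with equal posterior probability. Every estimator thus has worst-case mean squared error at least $1/32$, although it knows $\mathcal A$ and $\mathcal D_{\mathcal X}$.

One might hope that a few random labels remove such obstructions, after which the $n$ clean labels determine the precision. Our next result rules this out.

**Theorem 3.** *There is a universal $c>0$ with the following property. For all $n,m\ge1$ and $k\ge2$, there exist a marginal $\mathcal D_{\mathcal X}$ on a finite set and a symmetric algorithm $\mathcal A$ such that every possibly randomized function $\widehat{\mathcal E}$ of $(S,\widetilde S,\widehat f)$ satisfies*
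$$\sup_{\mathcal D}\ \mathbb E\big(\widehat{\mathcal E}-\mathcal E_{\mathcal D}(\widehat f)\big)^2\ge c\Big(\frac1n+\min\Big\{\frac km,\ n^{-3/5}\Big\}\Big).$$
*The supremum is over distributions with marginal $\mathcal D_{\mathcal X}$.*

The estimator here may depend on $\mathcal A$ and $\mathcal D_{\mathcal X}$, so it can simulate any amount of retraining and unlabeled data. For $n\ge4$ and $m\ge kn^{3/5}$, Theorems 1 and 3 place the minimax mean squared error between constant multiples of
$$\frac1n+\frac km\qquad\text{and}\qquad\frac1n+\frac{k\log m}{m}.$$
For $m\ge kn\log(kn)$, it is $\Theta(1/n)$.

*Proof sketch.* Among many features, a few have correlation $\epsilon\approx\sqrt{k/m}$ with the label. There is a window of empirical scores, of width about $1/\epsilon$, in which a feature is about as likely to be useful as useless. We plant enough useful features that one is likely to land in this window, and the algorithm returns a feature from the window. The random labels shift scores by only about $\sqrt{m/k}$, so the selected feature remains ambiguous to someone who sees the clean data.

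Our estimator also uses retraining and extra unlabeled inputs. To see that both are needed, call an estimator *black-box* if it receives $S$ and $\widetilde S$ but accesses $\mathcal A$ and the trained models, including $\widehat f$, only through finitely many training calls and point evaluations.

**Proposition 1.** *Let $\mathcal X=[0,1]$ and fix any $n,m,k$. The worst-case mean squared error of a black-box estimator, over $\mathcal D$ and symmetric $\mathcal A$, is at least*

*(a) $1/(4e(T+1))$ if it makes at most $T$ additional training calls, even when it knows $\mathcal D_{\mathcal X}$;*

*(b) $1/(6(M+2))$ if its only further access to $\mathcal D_{\mathcal X}$ is through $M$ additional unlabeled inputs.*

With $M=0$, part (b) applies to cross-validation on $S\cup\widetilde S$ and to the original RATT statistic. For fixed $k$, it also shows that (3) is optimal up to the logarithm for every $2k\le m\le n$, among black-box estimators that use $O(m)$ unlabeled inputs.

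## 5 Discussion and Connections to Prior Work

**Limits on evaluation.** Gastpar et al. (2024) show that generalization cannot in general be estimated from the training set in overparameterized problems. Feldman et al. (2026) place this question within the estimation of probabilities of data-dependent events. Talwar (2026) proves lower bounds for evaluators that have unlabeled data and query access to a model. Luo and Barber (2024) prove the hardness of black-box inference on an algorithm's average risk, and the constructions in Proposition 1 are in the spirit of theirs. Theorem 1 identifies a change to the training set under which the realized error of every algorithm becomes estimable at nearly the test-set rate. We know of no earlier result of this kind.

**Stability and cross-validation.** Leave-one-out estimates are accurate for stable algorithms (Rogers and Wagner, 1978; Bousquet and Elisseeff, 2002; see Lei, 2025). The swapping argument in Lemma 3 comes from this literature. The closest precedent for Lemma 2 is the theorem of Soloff et al. (2024) that bagging stabilizes any bounded output in a Hilbert space; see also Barber and Samworth (2026). Those results concern the averaged output. Our target is one unaveraged and possibly unstable model, and every redraw of it retains all of $S$. Reaching that model requires stability of the square root of the second moment, which is sensitive to small eigenvalues.

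**Leveraging unlabeled data.** Kääriäinen (2005), Bazinet et al. (2026) and Göring et al. (2026) bound a model's error by that of a certified surrogate plus their disagreement on unlabeled inputs. These bounds are practical, but the disagreement term need not vanish for unstable training. Our estimator uses the full pattern of disagreement among many models and has no such term.

**Other related work.** Added noise enables inference after selection in Tian and Taylor (2018). Wild refitting (Wainwright, 2025) retrains on perturbed responses to bound the risk of penalized least-squares fits. The entropy budget in Lemma 5 is the argument behind Nayak's (1999) bound for quantum random access codes.

## 6 Conclusion and Future Work

The random labels in RATT make a model's error measurable, whether or not the model fits them. Three quantitative questions remain open. We do not know whether the logarithm in (3) is necessary. We do not know the minimax rate with unlimited unlabeled data when $m<kn^{3/5}$. Finally, for fixed $k$, precision $\epsilon$ costs our estimator $O(\epsilon^{-6})$ training runs, whereas Proposition 1 requires only $\Omega(\epsilon^{-2})$.

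# Supplementary Material

A *density matrix* is a positive semidefinite matrix of trace one. In dimension $d$, its entropy $H(\rho)=-\operatorname{tr}\rho\log\rho$ lies in $[0,\log d]$. The relative entropy is $D(\rho\|\sigma)=\operatorname{tr}\rho(\log\rho-\log\sigma)$. We use three standard facts. The letters $c,C$ denote positive universal constants that may change from line to line.

**Fact 1** (Araki and Yamagami, 1981). For square matrices $X,Y$,
$$\|(X^\top X)^{1/2}-(Y^\top Y)^{1/2}\|\le\sqrt2\,\|X-Y\|.$$

**Fact 2** (Lindblad, 1974). $D(\rho\|\sigma)$ is jointly convex in the density matrices $(\rho,\sigma)$.

**Fact 3** (local estimates for Bernoulli sums). Let $U$ be a sum of $N$ independent signs, each positive with probability in $[1/4,3/4]$.

1. $\mathbb P(U=s)\le C/\sqrt N$ for all $s$.
2. If the signs are identically distributed, then $\mathbb P(|U-\mathbb EU|\le w)\ge cw/\sqrt N$ for $2\le w\le\sqrt N$.
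3. If the signs are fair, then $\mathbb P(U=s)\le CN^{-1/2}e^{-s^2/(2N)}$ for $|s|\le N/2$.

## A Proofs from Section 3

### A.1 Auxiliary lemmas

**Lemma 4.** *Let $A,B$ be positive semidefinite with $\operatorname{range}A\subseteq\operatorname{range}B$. Then*
$$\|A^{1/2}-B^{1/2}\|^2\le\|(A-B)(B^+)^{1/2}\|^2.$$
*If both have trace one, then also $\|A^{1/2}-B^{1/2}\|^2\le D(A\|B)$.*

*Proof.* Restrict to the range of $B$. Let $\lambda_s$ and $\mu_t>0$ be the eigenvalues of $A$ and $B$, and let $c_{st}$ be the squared inner product of the corresponding unit eigenvectors. Then
$$\|A^{1/2}-B^{1/2}\|^2=\sum_{s,t}c_{st}\big(\sqrt{\lambda_s}-\sqrt{\mu_t}\big)^2.$$
The quantity $(\sqrt\lambda-\sqrt\mu)^2$ is at most $(\lambda-\mu)^2/\mu$, and also at most $\lambda\log(\lambda/\mu)-\lambda+\mu$. Summing these two bounds against $c_{st}$ gives the two claims. ∎

**Lemma 5.** *Let $\omega_0,\dots,\omega_m$ be independent random variables taking finitely many values. Let $\rho=\rho(\omega)$ be a $d\times d$ density matrix, and put $\chi_j=\mathbb E\,D(\mathbb E[\rho\mid\omega_j]\,\|\,\mathbb E\rho)$. Then $\sum_{j=0}^m\chi_j\le\log d$.*

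*Proof.* Let $\rho_j=\mathbb E[\rho\mid\omega_0,\dots,\omega_j]$ and $\rho_{-1}=\mathbb E\rho$. Fix $\omega_j$ and average the pair $(\rho_j,\rho_{j-1})$ over $\omega_0,\dots,\omega_{j-1}$. By independence, the result is $(\mathbb E[\rho\mid\omega_j],\mathbb E\rho)$. Fact 2 and the martingale property give
$$\chi_j\le\mathbb E\,D(\rho_j\|\rho_{j-1})=\mathbb EH(\rho_{j-1})-\mathbb EH(\rho_j).$$
The sum telescopes to at most $\log d$. ∎

Write $\widehat R_I$ for the version of $R_I$ computed from $Q$ independent runs. Thus $\widehat R_0=\widehat R_{[r]}$ and $\widehat R_i=\widehat R_{[r]\setminus\{i\}}$.

**Lemma 6.** *Let $\Delta=R_I-R_{I'}$ for neighbors $I,I'$, or let $\Delta=\widehat R_I-R_I$ and $I'=I$. For every $a\notin I\cup I'$,*
$$\|\Delta e_a\|_{L^2}\le\|\Delta\|_{L^2}/\sqrt r.$$

*Proof.* Permuting $\zeta_1,\dots,\zeta_{2r}$ preserves their joint law. Its effect on the matrices $R_I,\widehat R_I$ and the vectors $e_a$ is to relabel the indices and apply one common permutation of coordinates. Transposing two indices outside $I\cup I'$ therefore shows that $\mathbb E\|\Delta e_a\|^2$ is the same for all such indices. There are at least $r$ of them. The vectors $e_a$ are orthonormal, so $\sum_a\|\Delta e_a\|^2\le\|\Delta\|^2$. ∎

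### A.2 Proof of Theorem 1

*Proof of Lemma 1.* Put $\bar e=\frac1r\sum_{i=1}^re_{r+i}$ and $v_q=v(f_{0q})$. Then $\langle v_1,\bar e\rangle$ is the accuracy of $\widehat f$ on $r$ independent test points, so
$$\|1-\langle v_1,\bar e\rangle-\mathcal E_{\mathcal D}(\widehat f)\|_{L^2}\le\frac1{2\sqrt r}. \tag{4}$$

Let $\widehat\xi=\frac1r\sum_i\widehat R_ie_i-\widehat R_0\bar e$. Since $v_1$ lies in the range of $\widehat R_0$,
$$1-\widehat{\mathcal E}-\langle v_1,\bar e\rangle=\langle\widehat R_0^+v_1,\widehat\xi\rangle.$$
Condition on $S$, the labeled panel, the filler, the unordered twin pairs and all runs with $i\ge1$. The vectors $v_1,\dots,v_Q$ are then i.i.d., and both $\widehat R_0$ and $\widehat\xi$ are symmetric functions of them. Hence
$$\mathbb E\langle\widehat R_0^+v_1,\widehat\xi\rangle^2=\mathbb E\,\frac1Q\sum_q\langle\widehat R_0^+v_q,\widehat\xi\rangle^2=\mathbb E\,\widehat\xi^{\,\top}\widehat R_0^+\widehat R_0^2\widehat R_0^+\widehat\xi\le\mathbb E\|\widehat\xi\|^2. \tag{5}$$

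It remains to compare $\widehat\xi$ with $\xi$. Given the data that define $K_I$, the matrix $\widehat R_I^2$ is an average of $Q$ independent matrices $vv^\top$ with mean $K_I$. Almost surely, each $v$ lies in the range of $K_I$. By Lemma 4,
$$\mathbb E\|\widehat R_I-R_I\|^2\le\frac1Q\,\mathbb E\big[\|v\|^2\,v^\top K_I^+v\big]=\frac{2r\,\mathbb E\operatorname{rank}K_I}{Q}\le\frac{4r^2k}{Q}.$$
By Lemma 6, each of $(\widehat R_i-R_{[r]\setminus\{i\}})e_i$ and $(\widehat R_0-R_{[r]})e_{r+i}$ has $L^2$ norm at most $2\sqrt{rk/Q}$. Thus $\|\widehat\xi-\xi\|_{L^2}\le4\sqrt{rk/Q}$. Combining this with (4) and (5) proves the lemma. ∎

*Proof of Lemma 2.* Write $S_I=S^\circ\cup\{(x,y)\}$ and $S_{I'}=S^\circ\cup\{(x',y')\}$, where $S^\circ$ consists of the $n-1$ common points. Each exchanged point is a panel point or the filler.

**Part 1: removing the exchanged points from the panel.** Let $P$ be the coordinate projection that deletes the one or two panel positions of the exchanged points. Then $\tau=\|Pv(f)\|^2$ does not depend on $f$, and $0<2r-2\le\tau\le2r$. Apply Fact 1 to $R_I$ and $R_IP$:
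$$\|R_I-(PK_IP)^{1/2}\|^2\le2\operatorname{tr}\big(K_I(\mathrm{Id}-P)\big)=2(2r-\tau)\le4. \tag{6}$$
The same bound holds for $I'$.

**Part 2: sharing the entropy.** Let $w_0=(x,x')$, and let $w_1,\dots,w_m$ be the twin pairs, each listed in random order. Let $\mathcal G$ consist of $S^\circ$ and the undeleted panel inputs. The pairs $w_0,\dots,w_m$ are i.i.d. and independent of $\mathcal G$.

Condition on $\mathcal G$ and the pairs. Let $\omega_0,\dots,\omega_m$ be independent and uniform on $\{0,1\}\times[k]$. We read $\omega_j$ as selecting one member of $w_j$ and a label for it. Let $f_\omega$ be trained on $S^\circ$ and the $m+1$ selected points, and define the density matrix
$$\rho(\omega)=\tau^{-1}\,\mathbb E_{\text{seed}}\big[Pv(f_\omega)v(f_\omega)^\top P\big].$$
Let $\chi_j$ be as in Lemma 5, so that it is a function of $\mathcal G$ and the pairs. Because $\mathcal A$ is symmetric, permuting the pairs permutes the $\chi_j$. They therefore have equal expectations, and
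$$\mathbb E\chi_0\le\frac{\log(2rk)}{m+1}. \tag{7}$$

**Part 3: comparing the square roots.** Write $\bar\rho=\mathbb E_\omega\rho$ and $\rho_{b,\ell}=\mathbb E_\omega[\rho\mid\omega_0=(b,\ell)]$. By construction, $PK_IP=\tau\rho_{0,y}$ and $PK_{I'}P=\tau\rho_{1,y'}$. Each value of $\omega_0$ has probability $1/(2k)$, so
$$D(\rho_{0,y}\|\bar\rho)+D(\rho_{1,y'}\|\bar\rho)\le2k\chi_0. \tag{8}$$
Comparing both square roots with $\bar\rho^{1/2}$ and using Lemma 4, we obtain
$$\|\rho_{0,y}^{1/2}-\rho_{1,y'}^{1/2}\|^2\le4k\chi_0.$$
With (7) and $\tau\le2r$, this gives
$$\mathbb E\|(PK_IP)^{1/2}-(PK_{I'}P)^{1/2}\|^2\le\frac{8rk\log(2rk)}{m+1}.$$
The triangle inequality and (6) finish the proof. ∎

*Proof of Lemma 3.* Decompose
$$\xi=\frac1r\sum_iR_{[r]\setminus\{i\}}(e_i-e_{r+i})+\frac1r\sum_i\big(R_{[r]\setminus\{i\}}-R_{[r]}\big)e_{r+i}. \tag{9}$$
By Lemmas 2 and 6, the second term has $L^2$ norm at most $\beta$.

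For the first term, take $\sigma\in\{\pm1\}^r$. Let $I(\sigma)$ contain $j$ when $\sigma_j=1$ and $r+j$ otherwise. Define
$$G_i(\sigma)=R_{I(\sigma)\setminus\{i,r+i\}}(e_i-e_{r+i}),$$
which does not depend on $\sigma_i$. Its squared norm is an average of $\langle v,e_i-e_{r+i}\rangle^2$, so it is at most $1$.

Swapping $\zeta_j$ with $\zeta_{r+j}$ whenever $\sigma_j=-1$ shows that $\mathbb E\|\sum_i\sigma_iG_i(\sigma)\|^2$ is the same for every $\sigma$. We may therefore take $\sigma$ uniformly at random.

Let $\partial_jG=\frac12(G|_{\sigma_j=1}-G|_{\sigma_j=-1})$. For $i\ne j$, averaging over $\sigma_i$ and $\sigma_j$ gives
$$\mathbb E\big[\sigma_i\sigma_j\langle G_i,G_j\rangle\big]=\mathbb E\langle\partial_jG_i,\partial_iG_j\rangle.$$
For fixed $\sigma$, we have $\partial_jG_i=\frac12(R_I-R_{I'})(e_i-e_{r+i})$, where $I,I'$ are neighbors containing neither $i$ nor $r+i$. Lemmas 2 and 6 give $\|\partial_jG_i\|_{L^2}\le\beta$. Consequently,
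$$\mathbb E\Big\|\sum_i\sigma_iG_i\Big\|^2\le r+r^2\beta^2,$$
and the first term of (9) has $L^2$ norm at most $1/\sqrt r+\beta$. ∎

*Proof of Theorem 1.* Lemmas 1 and 3 bound the left side of (2) by $\frac{3}{2\sqrt r}+2\beta+4\sqrt{rk/Q}$. Substituting the value of $\beta$ gives (2), since $9.5\le10$ and $2\sqrt8\le6$.

For (3), the first and last terms of (2) sum to $14/\sqrt r\le14/\sqrt n+14\sqrt{k/m}$. Moreover, $2rk\le3m$, and $14\le9\sqrt{\log(3m)}$ because $m\ge4$. ∎

### A.3 Proof of Theorem 2

Uniformity of the labels was used only in (8). Now let $\omega_j$ select a member of $w_j$ by a fair coin and label it according to $q$. Given the pairs, the $\omega_j$ remain independent, and (7) is unchanged.

Given $\mathcal G$ and the pairs, the laws of $y$ and $y'$ are bounded by $\kappa q(\cdot\mid x)$ and $\kappa q(\cdot\mid x')$. This includes the filler, since $\kappa\ge1$. Hence (8) holds in conditional expectation with $\kappa$ in place of $k$, which is all that the rest of the proof uses. ∎

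## B Proofs from Section 4

### B.1 Proof of Theorem 3

If $\mathcal A$ returns a constant classifier, the task is to estimate a Bernoulli mean from $n$ observations, which has minimax risk at least $c/n$. This proves the theorem when $m\ge kn$ or when $n$ is below any fixed constant.

In the remaining case, set
$$\epsilon^2=\min\{k/m,\ n^{-3/5}\},\qquad J=\lceil\epsilon\sqrt n\rceil,\qquad L=\lceil e^{n\epsilon^2/2}\rceil,\qquad p=JL+J-1.$$
It suffices to prove a lower bound of $c\epsilon^2$. For large $n$,
$$4\le1/\epsilon\le\sqrt n,\qquad m\epsilon^2\le k,\qquad J\le2\epsilon\sqrt n,\qquad J\epsilon\le\tfrac12,\qquad nJ\epsilon^4\le2.$$

**Construction.** Let $x$ be uniform on $\{\pm1\}^p$. Name two of the classes $+1$ and $-1$, and give all other classes the numerical value $0$. For $B\subset[p]$ with $|B|\le J$, define
$$\mathcal D_B(y\mid x)=\frac12\Big(1+\epsilon y\sum_{a\in B}x^{(a)}\Big),\qquad y=\pm1.$$
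Under $\mathcal D_B$, the vector $yx$ has density $1+\epsilon\sum_{a\in B}(yx)^{(a)}$ with respect to the uniform law.

The algorithm computes the scores $T_a=\sum_{(x,y)\in S\cup\widetilde S}yx^{(a)}$ and calls $a$ a *candidate* if $|T_a-n\epsilon|\le3/\epsilon$. It returns $x\mapsto x^{(\widehat a)}$ for a uniformly random candidate $\widehat a$, or a constant if there is none. The classifier $x^{(a)}$ has error $\frac12-\frac\epsilon2\mathbb 1[a\in B]$.

In Parts 1 and 2, fix $B$ with $|B|=J$ and work under $\mathcal D_B$. For $a\in B$, let $\Lambda_a$ be the likelihood ratio of $S$ under $\mathcal D_B$ against $\mathcal D_{B\setminus\{a\}}$. Call $a\in B$ *ambiguous* if it is a candidate and $\Lambda_a\le C_0L$, where $C_0=2e^{19}$.

**Part 1: each $a\in B$ is ambiguous with probability at least $c/J$.** Put
$$s_i=y_ix_i^{(a)},\qquad b_i=\epsilon y_i\sum_{a'\in B\setminus\{a\}}x_i^{(a')}.$$
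Then $\Lambda_a=\Lambda'\Lambda''$, where
$$\Lambda'=\prod_{i=1}^n(1+\epsilon s_i),\qquad\Lambda''=\prod_{i=1}^n\frac{1+b_i/(1+\epsilon s_i)}{1+b_i}.$$

The $s_i$ are i.i.d. signs with mean $\epsilon$. By Fact 3(2), their sum $U$ satisfies $|U-n\epsilon|\le1/\epsilon$ with probability at least $c/J$. On this event,
$$\log\Lambda'=\frac n2\log(1-\epsilon^2)+U\operatorname{artanh}\epsilon\le-\frac{n\epsilon^2}2+\Big(n\epsilon+\frac1\epsilon\Big)(\epsilon+\epsilon^3)\le\frac{n\epsilon^2}2+3.$$

Given $s_i$, the other coordinates of $y_ix_i$ have density $1+b_i/(1+\epsilon s_i)$. Write $\mathbb E_0$ for expectation under uniform signs. The conditional mean of the $i$th factor of $\Lambda''$ is
$$\mathbb E_0\frac{\big(1+b_i/(1+\epsilon s_i)\big)^2}{1+b_i}=1+\frac{\epsilon^2}{(1+\epsilon s_i)^2}\,\mathbb E_0\frac{b_i^2}{1+b_i}\le1+8J\epsilon^4.$$
Thus $\mathbb E[\Lambda''\mid s_1,\dots,s_n]\le e^{16}$, and $\Lambda''\le2e^{16}$ with conditional probability at least $1/2$.

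Finally, the contribution of $\widetilde S$ to $T_a$ is independent of $S$, with mean zero and variance $2m/k\le2/\epsilon^2$. Its absolute value is at most $2/\epsilon$ with probability at least $1/2$. When all three events occur, $a$ is ambiguous.

**Part 2: the number $Z$ of candidates satisfies $\mathbb EZ^2\le C$.** First take $a\in B$. Condition on $\widetilde S$ and on all other coordinates of the vectors $y_ix_i$, which determines all other scores. The $s_i$ are then independent, with means $\epsilon/(1+b_i)\in[0,1/2]$. By Fact 3(1), $a$ is a candidate with conditional probability at most $C/J$. The number of candidates in $B$ therefore has bounded second moment.

There are fewer than $JL$ coordinates outside $B$. Given all labels, their scores are independent sums of $n+m'$ fair signs, where $m'\sim\mathrm{Bin}(m,2/k)$. For large $n$, every $t$ in the candidate window satisfies $|t|\le n/2$. It also satisfies $t^2\ge n^2\epsilon^2-6n$, so
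$$\frac{t^2}{2(n+m')}\ge\frac{n\epsilon^2}2-\frac{m'\epsilon^2}2-3.$$
By Fact 3(3), each such coordinate is a candidate with conditional probability at most $Ce^{m'\epsilon^2/2}/(JL)$. Since $\mathbb Ee^{m'\epsilon^2}\le e^{4m\epsilon^2/k}\le e^4$, the number of these candidates also has bounded second moment.

**Part 3: a two-point comparison.** Let $G\le Z$ count the ambiguous coordinates. By Cauchy–Schwarz and Parts 1 and 2, with the convention $0/0=0$,
$$\mathbb P_B(\widehat a\text{ is ambiguous})=\mathbb E\frac GZ\ge\frac{(\mathbb EG)^2}{\mathbb E[GZ]}\ge c.$$

Place a prior on $B$ that is uniform on sets of size $J$ with probability $1/2$, and uniform on sets of size $J-1$ otherwise. Each smaller set has $(p-J+1)/J=L$ times the prior mass of each larger set.

Consider an outcome $(B,S,\widetilde S,\widehat f)$ with $|B|=J$ and $\widehat a$ ambiguous. Pair it with $(B\setminus\{\widehat a\},S,\widetilde S,\widehat f)$. This pairing is injective, because $\widehat f$ determines $\widehat a$. The second outcome has $L/\Lambda_{\widehat a}\ge1/C_0$ times the probability of the first.

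The estimator sees the same data in both outcomes, while the two population errors differ by $\epsilon/2$. Its two expected squared errors therefore sum to at least $\epsilon^2/8$. Summing over the pairs, the Bayes risk is at least $c\epsilon^2/(16C_0)$. ∎

### B.2 Proof of Proposition 1

In both parts we draw $\mathcal D$ and a deterministic symmetric $\mathcal A$ at random, and bound the Bayes risk from below.

**(a)** Let $\mathcal D_{\mathcal X}$ be uniform on a known grid of $L$ points. Let the labels be given by a uniformly random function $h$ from the grid to $\{1,2\}$. Draw a fair bit $\sigma$, and put $g=h$ if $\sigma=0$ and $g=3-h$ otherwise.

Mark each training multiset supported on the grid independently with probability $\pi=1/(T+1)$. On a marked set, $\mathcal A$ returns the classifier that equals $g$ at grid points outside the training inputs and $1$ elsewhere. On every other set it returns the constant $1$.

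With probability at least $\pi(1-\pi)^T\ge1/(e(T+1))$, the set $S\cup\widetilde S$ is marked and no other queried set is. This event, and everything the estimator sees on it, is determined by $S$, $\widetilde S$, the marks, the estimator's own randomness, and the values of $g$ outside the training inputs. These are jointly independent of $\sigma$. On the same event, $|\mathcal E_{\mathcal D}(\widehat f)-\sigma|\le(n+m)/L$. Since $\sigma$ has variance $1/4$, letting $L\to\infty$ gives the bound.

**(b)** Let $\mathcal D_{\mathcal X}$ be uniform on $L$ points drawn independently and uniformly from $[0,1]$, and let every true label be $1$.

For each multiset $X$ of $n+m$ support points, independently draw $\theta_X$ uniformly from $[0,1]$. Let $f_X$ equal $2$ with probability $\theta_X$, independently at each support point outside $X$, and let it equal $1$ everywhere else. The algorithm returns $f_X$ when its training inputs are $X$. It returns the constant $1$ if some training input lies outside the support.

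Almost surely, finitely many queries contain no support point that the estimator was not given. For the actual training inputs $X$, the estimator therefore learns about $\theta_X$ only through at most $M$ independent $\mathrm{Bernoulli}(\theta_X)$ values. Under the uniform prior, the Bayes risk of estimating $\theta_X$ from $M$ such values is $1/(6(M+2))$. As $L\to\infty$, the difference $\mathcal E_{\mathcal D}(\widehat f)-\theta_X$ tends to zero in $L^2$, which proves the claim. ∎
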